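# Doubly logarithmic cooling: a convergence criterion for simulated annealing in neural net learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simulated annealing on the unregularized square error of a sigmoidal net, with inverse temperature $\beta(t)$ at most a small multiple of $\log t$. All weights diverge in probability, and the best possible outcome is the least error of a threshold net of the same architecture. For single-output nets with at most one hidden layer and no three collinear inputs, a schedule $\beta\uparrow\infty$ achieves this outcome if and only if $\int^\infty e^{-d\beta(t)}\,dt/t=\infty$, where $d$ is the depth of the spurious local minima at infinity. The critical schedule is thus $d^{-1}\log\log t$. For arbitrary architectures we prove a necessary condition and a sufficient condition of the same form, and we find the limit law of the weights under sufficiently slow cooling.

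## 1 Introduction

Simulated annealing [KGV83] perturbs a gradient method by a noise whose relative strength slowly decreases. Its continuous version, for a function $E$ of $N$ variables, is the diffusion

$$dX_t=-\beta(t)\nabla E(X_t)\,dt+\sqrt2\,dB_t,\qquad t\ge1. \tag{1}$$

Here $B$ is a Brownian motion, and the inverse temperature $\beta$ is called the *schedule*.

In one of the first mathematical studies of backpropagation, Sontag [So88] showed that even a single sigmoidal neuron can have a spurious local minimum, located at infinite weights. He suggested annealing as a remedy, and asked whether it pays. His other questions, on the number of minima and on the logarithmic growth of weights, have been much studied since; see for instance [AHW96] and [SH+18]. This paper concerns the question about annealing.

The classical theory recommends $\beta(t)=c\log t$ with $c$ small. On a finite state space, Hajek [Ha88] proved that annealing succeeds exactly when $\sum_t e^{-d\beta(t)}$ diverges, $d$ being the largest depth of a nonglobal local minimum. Logarithmic schedules were justified for diffusions in [CHS87] and [HKS89]. The growth conditions needed on $\mathbb R^N$ were weakened in [Zi08] and [FT21]. The work closest to ours is [FMT21], which finds a transition in the success of logarithmic schedules for potentials growing like $\log\log|x|$.

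All of these results require a compact space or a potential that tends to infinity. The error of a sigmoidal net is bounded. One can add a quadratic penalty, as in the neural example of [WZ26], but this changes the problem and removes the minima at infinity. At a fixed temperature, the spreading of diffusions with no normalizable Gibbs measure is studied in [AKB19] and [FSW25]. We know of no earlier cooling criterion for the unregularized error.

We show that the classical recommendation is wrong for this error, and we find what replaces it. Under slow cooling the weights leave every finite minimum, global or not, and the net behaves as a threshold net. Among threshold nets a criterion like Hajek's holds, but with $dt/t$ in place of $dt$. The intuitive reason is that at time $t$ the weights have size about $\sqrt t$, and the barriers at that distance have width about $\sqrt t$. The process therefore gets only one attempt at a barrier each time $t$ doubles.

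The difference is real even for a single neuron. We give a training set on which $\beta=c\log t$ fails for every $c>0$, as does every faster schedule, while $\beta=c\log\log t$ reaches the infimum of the error exactly when $0<c\le1/4$.

The proof builds on the $L^2$ and path methods of [HS88] and [HKS89], and on a weighted estimate of the type introduced by Aronson [Ar68]. The reference measure, a Boltzmann factor times a spreading Gaussian, appears at fixed temperature in [AKB19]. Two further devices are needed. One controls the thin regions where neurons are unsaturated, without any bound on $\nabla E$. The other is a killing rate that cancels the effect of cooling, and it is what yields an exact integral test.

## 2 The annealing problem

Consider any feedforward net. Each neuron, including each output neuron, applies $\theta$ to a weighted sum of signals. A signal is an input coordinate, the constant $1$ (whose weight is a bias), or the output of an earlier neuron. The function $\theta:\mathbb R\to[-1,1]$ is smooth, and

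$$\theta(v)-\operatorname{sign}v=O(|v|^{-a})\quad\text{as }|v|\to\infty$$

for some $a>0$. Both $\tanh$ and $(2/\pi)\arctan$ qualify.

Fix examples $(u^1,y^1),\dots,(u^n,y^n)$. We exclude the degenerate case in which, on some example, all the signals of a neuron are input coordinates equal to zero. If $x\in\mathbb R^N$ is the weight vector and $f(x,u)$ is the output, the error is

$$E(x)=\sum_{i=1}^n|f(x,u^i)-y^i|^2 .$$

Let $H(x)$ be the error of the *threshold net*, in which $\theta$ is replaced by the sign function.

Choose a neuron, an example, and values $\pm1$ for the neurons that feed the chosen one. Setting its weighted sum to zero defines a hyperplane through the origin of $\mathbb R^N$. These finitely many hyperplanes cut the space into open convex cones, the *chambers*. The function $H$ is constant on each chamber. Let $H_*$ be its least value on a chamber, and let $\Omega$ be the union of the *optimal* chambers, those with $H=H_*$.

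**Lemma 1.** There are $\kappa\in(0,1)$ and $K$ such that

$$\int_{|x|\le r}|E-H|\,dx\le Kr^{N-\kappa}\qquad(r\ge1). \tag{2}$$

*Proof.* Take $0<\kappa<a/(1+a)$ and $\rho=r^{1-\kappa}$, with $r$ large. Let $|x|\le r$, with $x$ at distance at least $\rho$ from all the hyperplanes. By induction on the neurons, each output differs by $O(\rho^{-a})$ from its value in the threshold net. Indeed, if this holds for the predecessors of a neuron, then its weighted sum differs by $O(r\rho^{-a})=o(\rho)$ from the threshold sum, whose modulus is at least a constant times $\rho$. Hence $|E(x)-H(x)|=O(r^{-\kappa})$. The remaining points of the ball have volume $O(r^{N-1}\rho)$, and $E$ and $H$ are bounded. ∎

Two distinct chambers are *adjacent* if their closures meet in codimension one. They are *weakly adjacent* if their closures meet in codimension at most two. These relations define *paths* and *weak paths* of chambers.

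The *depth* $d$ is the least $q\ge0$ such that every chamber $C$ can be joined to some optimal chamber by a path on which $H\le H(C)+q$. This is Hajek's constant for the graph of chambers. Define $d_0$ in the same way using weak paths. Define $\hat d$ using paths, but with "every optimal chamber" in place of "some optimal chamber". Then

$$d_0\le d\le\hat d\le\max H-H_* .$$

Schedules will be smooth and positive, and a formula for $\beta$ refers only to large $t$. For such a schedule and a smooth nonnegative potential, (1) has a unique solution, which does not explode [FT21, Theorem 15]. The initial law is arbitrary.

**Theorem.** There is $c_0>0$, depending only on the net and the examples, such that the following holds for every nondecreasing schedule with $\beta(t)\le c_0\log t$ for large $t$.

**(a)** $E(X_t)-H(X_t)\to0$ in probability. With probability tending to one, every weight has modulus at least $t^{1/4}$.

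**(b)** If $\beta\to\infty$ and $\displaystyle\int_1^\infty e^{-d\beta(t)}\frac{dt}t=\infty$, then $E(X_t)\to H_*$ in probability.

**(c)** If $\displaystyle\int_1^\infty e^{-d_0\beta(t)}\frac{dt}t<\infty$, then $\liminf_{t\to\infty}\mathbb P(H(X_t)>H_*)>0$.

**(d)** If $\beta\to\infty$ and $\displaystyle\int_1^\infty e^{-\hat d\beta(t)}\frac{dt}t=\infty$, then the law of $X_t/\sqrt{2t}$ converges in total variation to the standard Gaussian law conditioned on $\Omega$.

We call the schedules of the theorem *slow*. The proof, in Sections 3–5, uses only that $E$ is smooth, bounded and nonnegative, and that it satisfies (2) with $H$ constant on chambers.

For the classical architectures, (b) and (c) match.

**Lemma 2.** Suppose that the net has one output neuron and at most one hidden layer, with biases and fully connected consecutive layers. Suppose that no three distinct inputs are collinear, as is automatic for Boolean inputs. Then $d_0=d$.

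*Proof.* Each hyperplane has a normal supported on the weights of one neuron. There it has the form $(1,v)$, with $v$ an input or a vertex of a cube. No three distinct such points $v$ are collinear, so any three distinct hyperplanes have independent normals.

Let $C,C'$ be weakly adjacent but not adjacent. A generic point of their common face then lies on exactly two hyperplanes. Four chambers surround it, and $C,C'$ are opposite. It suffices to show that one of the other two has $H\le\max(H(C),H(C'))$. Suppose not. Then crossing either hyperplane in a fixed direction raises $H$ on one side of the other hyperplane and lowers it on the opposite side.

If both hyperplanes belong to the output neuron, they affect disjoint sets of examples. The change of $H$ is then the same on both sides, a contradiction.

Otherwise one of them belongs to a hidden neuron $j$ and an input $u$. Crossing it changes the output of $j$ on $u$ alone. The weight from $j$ to the output neuron is nonzero at our generic point. So the output of the net on $u$ either stays the same or flips in a direction determined by the sign of that weight. On both sides, therefore, the change of $H$ is either zero or one fixed number. This is again a contradiction. ∎

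**Corollary.** Under the hypotheses of Lemma 2, let $\beta\to\infty$ be a slow schedule. Then $E(X_t)\to H_*$ in probability if and only if

$$\int_1^\infty e^{-d\beta(t)}\,\frac{dt}t=\infty .$$

Moreover, $E(X_t)\to\inf E$ in probability if and only if this integral diverges and $\inf E=H_*$.

For $\beta=c\log\log t$, the integral diverges exactly when $cd\le1$. For $\beta=c\log t$, it converges whenever $d>0$.

## 3 Diverging weights

Put

$$e^s=\sqrt{2t},\qquad Z_s=e^{-s}X_t,\qquad b(s)=\beta(t),\qquad E_s(z)=E(e^sz).$$

Then $ds=dt/2t$ and, with a new Brownian motion,

$$dZ_s=-\big(Z_s+b\nabla E_s(Z_s)\big)\,ds+\sqrt2\,dB_s .$$

We write $\gamma$ for the standard Gaussian measure and for its density. Fix $M>\sup E$; by (2), also $M>\max H$. Set

$$\alpha=\frac{\kappa}{20(N+2)},\qquad c_0=\frac\alpha{2M},\qquad\delta=\delta(s)=e^{-\alpha s}.$$

For a *level* $\lambda\in[0,M]$, define

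$$w=e^{-b(E_s-\lambda)},\qquad\bar w=e^{-b(H-\lambda)},\qquad\eta=|E_s-H|.$$

In Sections 3–5, $K$ denotes constants that depend only on the net and the examples. We work at times $s\ge s_*$, where $s_*\ge1$ is sufficiently large and may also depend on the schedule.

Slowness gives $e^{Mb}\le\delta^{-1}$ and $b\le Ks$. Together with (2) and the Gaussian tail bound, this yields

$$\delta\le w,\bar w\le\delta^{-1},\quad|w-\bar w|\le K\delta^{-2}\eta,\quad\int_{|z|\le s+1}\eta\,dz\le Ks^Ne^{-\kappa s},\quad\int\eta\,d\gamma\le K\delta^{20}. \tag{3}$$

We shall study a killed version of $Z$. Start it at a time $s_0\ge s_*$ with a probability density $p_0\in C_c^\infty$. Kill it on leaving a large ball $|z|<R$, and also at the rate

$$V=b'(s)\,(E_s-\lambda)_+ .$$

The level may be changed at finitely many times. Let $p$ be the density of the surviving process, extended by zero outside the ball, and write $p=hw\gamma$. Between changes of level,

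$$\partial_sp=\operatorname{div}(w\gamma\nabla h)-Vp,\qquad p=0\ \text{ on }|z|=R. \tag{4}$$

The rate $V$ is locally Lipschitz and the other coefficients are smooth. So $p$ is a classical solution up to the boundary, which justifies the integrations by parts below. As $R\to\infty$, $p$ increases to the density of the process killed only at rate $V$. We refer to this as the case $R=\infty$. Define

$$U=\int h^2w\,d\gamma,\qquad D=\int|\nabla h|^2w\,d\gamma,\qquad A=1+\int p_0^2e^{|z|^2}dz,\qquad S=A+U+D .$$

**Lemma 3.** $\displaystyle\int p^2e^{|z|^2}dz\le Ae^{Ns+Mb(s)}$.

*Proof.* Return to the variables $(t,x)$. Write the density there as $\sigma g$, with $\sigma=e^{-\beta E}$. Then $\partial_t(\sigma g)\le\operatorname{div}(\sigma\nabla g)$, and $g\ge0$ vanishes on the boundary of the moving ball. Let $\xi=|x|^2/2t=|z|^2$, so that $\partial_t\xi=-|\nabla\xi|^2/2$. For $J=\int\sigma g^2e^\xi dx$, integration by parts gives

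$$\frac{dJ}{dt}\le-2\int\sigma e^\xi\left|\nabla g+\tfrac12g\nabla\xi\right|^2dx+M\beta'J .$$

Thus $e^{-M\beta}J$ is nonincreasing. Since $J=e^{-Ns}\int p^2e^{bE_s+|z|^2}dz$, the claim follows. ∎

**Lemma 4.** For finite $R$, between changes of level,

$$\int\big(\eta+1_{|z|>s}\big)(1+|z|^2)\,h^2\,d\gamma\le K\delta^{19}S, \tag{5}$$

$$U'\le-D+\delta(A+U). \tag{6}$$

*Proof.* We have $h^2\gamma\le K\delta^{-2}p^2e^{|z|^2/2}$. By Lemma 3, the region $|z|>s$ contributes to (5) at most

$$KA\delta^{-3}e^{Ns}(1+s^2)e^{-s^2/2}\le KA\delta^{19}.$$

For the rest, let $g=h\gamma^{1/2}$. Integration by parts gives

$$\int|\nabla g|^2dz=\int\Big(|\nabla h|^2+\big(\tfrac N2-\tfrac{|z|^2}4\big)h^2\Big)d\gamma ,$$

so $\|g\|_{H^1}^2\le K\delta^{-1}S$. By Hölder's inequality, (3), and the Sobolev embedding of $H^1(\mathbb R^N)$ in $L^{2+2/N}$,

$$(1+s^2)\int_{|z|\le s}\eta g^2dz\le Ks^3e^{-\kappa s/(N+1)}\,\delta^{-1}S\le K\delta^{19}S .$$

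This proves (5).

Next, $\partial_sw=-b'(E_s-\lambda)w+z\cdot\nabla w$. Differentiating $U=\int p^2/(w\gamma)\,dz$ and using (4), we get

$$U'=-2D+\int\big(b'(E_s-\lambda)-2V\big)h^2w\,d\gamma+\int w\operatorname{div}(zh^2\gamma)\,dz .$$

The middle term is nonpositive by the choice of $V$.

The field $z$ is tangent to the walls of every chamber, and $\bar w$ is constant on chambers. Hence $\int\bar w\operatorname{div}(zh^2\gamma)\,dz=0$, and the last term equals

$$\int(w-\bar w)\Big(2h\,z\cdot\nabla h+(N-|z|^2)h^2\Big)d\gamma .$$

By (3) and (5), its modulus is at most

$$K\delta^{-2}\Big((\delta^{19}S)^{1/2}(\delta^{-1}D)^{1/2}+\delta^{19}S\Big)\le K\delta^7S\le\delta S .$$

Since $\delta\le1$, (6) follows. ∎

If the level is constant on $[s_1,s]$, Gronwall's inequality now gives

$$U(s)+\int_{s_1}^sD\le K\big(U(s_1)+A\delta(s_1)\big). \tag{7}$$

Bounds on $U$ that are uniform in $R$ pass to $R=\infty$ by monotone convergence. We use them through the Cauchy–Schwarz inequality

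$$\int|g|\,p\,dz\le U^{1/2}\Big(\int g^2w\,d\gamma\Big)^{1/2}. \tag{8}$$

Let $\lambda_1>\dots>\lambda_k=H_*$ be the values of $H$. Put $\lambda_0=M$ and $\Delta_j=\lambda_{j-1}-\lambda_j$. At level $\lambda_0$ we have $V=0$. The next lemma bounds the loss of mass at the other levels.

**Lemma 5.** Suppose that the level is $\lambda_j$, $j\ge1$, on an interval starting at $s_1$. The mass killed by $V$ during this interval is at most

$$Ke^{-\Delta_jb(s_1)/2}\big(U(s_1)+A\delta(s_1)\big)^{1/2}.$$

*Proof.* The function $v\mapsto v_+^2e^{-bv}$ has Lipschitz constant at most $K(1+b)$ on $[-M,M]$. Also, $H>\lambda_j$ implies $H\ge\lambda_j+\Delta_j$. By (3),

$$\int(E_s-\lambda_j)_+^2\,w\,d\gamma\le M^2e^{-\Delta_jb}+K(1+b)\delta^{20}\le Ke^{-\Delta_jb}.$$

So (8) gives $\int Vp\,dz\le KU^{1/2}\,b'e^{-\Delta_jb/2}$. Integrate in $s$ and use (7). ∎

*Proof of part (a).* Keep the level at $\lambda_0$ and take $R=\infty$, so that nothing is killed. By (7), $U$ is bounded. Then (8) and (3) give $\int\eta p\,dz\to0$.

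The set where some $|z_i|\le e^{-s/2}$ has Gaussian measure $O(e^{-s/2})=o(\delta)$. By (8), its probability tends to zero. Outside this set every weight has modulus greater than $e^{s/2}\ge t^{1/4}$.

Finally, the true law of $Z_{s_0}$ has a density, since the diffusion is nondegenerate. This density can be approximated in $L^1$ by densities $p_0\in C_c^\infty$, and Markov evolution does not increase $L^1$ distances. ∎

## 4 Reaching the best threshold net

We need a Poincaré inequality that is insensitive to the behavior of $E$ near the walls. For a cone $\Gamma$, write $\Gamma_s=\Gamma\cap\{|z|<s\}$. Let $a_C$ be the $\gamma$-average of $h$ over $C_s$, and let $\nu$ be the restriction of $\bar w\gamma$ to $|z|<s$. For the moment $R$ is finite.

**Lemma 6.** If a path from $C$ to $C'$ satisfies $H\le H(C)+q$, then

$$\int_C(h-a_{C'})^2\,d\nu\le Ke^{qb}D .$$

*Proof.* Let $\Gamma$ be a chamber, or the interior of the union of the closures of two adjacent chambers. In both cases $\Gamma$ is a convex cone. Let $H_\Gamma$ be the largest value of $H$ on its chambers. We claim that

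$$\inf_{m\in\mathbb R}\int_{\Gamma_s}(h-m)^2d\gamma\le Ke^{b(H_\Gamma-\lambda)}D. \tag{9}$$

Fix a smooth probability density $\chi$ with compact support in $\Gamma_1$. Let $\ell=\delta^{20}$, so that $\ell^{N+2}=e^{-\kappa s}$, and put

$$g(z)=\int h(z+\ell v)\chi(v)\,dv .$$

For $z\in\Gamma_s$ and $v\in\Gamma_1$, the segment from $z$ to $z+\ell v$ lies in $\Gamma_{s+1}$. Since $s\ell\le K$, the density $\gamma$ varies along it by a bounded factor. Therefore

$$\int_{\Gamma_s}(h-g)^2d\gamma\le K\ell^2\int|\nabla h|^2d\gamma\le K\delta D .$$

By (3), the set $\Sigma=\{|z|\le s+1:\ b\eta>1\}$ has volume at most $Kbs^N\ell^{N+2}\le K\ell^{N+1}$. Hence $\int1_\Sigma(z+\ell v)\chi(v)\,dv\le K\ell$ for every $z$. Split the integral for $\nabla g$ according to whether $z+\ell v\in\Sigma$, and apply Cauchy–Schwarz to each part:

$$|\nabla g(z)|^2\le\int\Big(2\cdot1_{\Sigma^c}(z+\ell v)+K\ell\Big)\,|\nabla h(z+\ell v)|^2\chi(v)\,dv .$$

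On $\Gamma_{s+1}\setminus\Sigma$ we have $1/w\le e^{1+b(H_\Gamma-\lambda)}$ almost everywhere. It follows that

$$\int_{\Gamma_s}|\nabla g|^2d\gamma\le Ke^{b(H_\Gamma-\lambda)}D+K\delta D .$$

The standard Gaussian measure conditioned on a convex set satisfies the Poincaré inequality $\operatorname{Var}g\le\mathbb E|\nabla g|^2$ [BL76]. Since $\delta\le e^{b(H_\Gamma-\lambda)}$, (9) follows.

The numbers $\gamma(C_s)$ are bounded away from zero. So (9) bounds the squared difference between the averages of $h$ on two consecutive chambers of the path by $Ke^{b(H(C)+q-\lambda)}D$. We may assume that the path repeats no chamber. Add these differences, use (9) once more with $\Gamma=C$, and multiply by $e^{-b(H(C)-\lambda)}$. ∎

We have $\int hw\,d\gamma\le1$ and $S\ge1$. So (3) and (5) imply

$$U\le\int h^2d\nu+K\delta^7S,\qquad\Big(\int h\,d\nu\Big)^2\le1+K\delta^7S. \tag{10}$$

If $C'$ is optimal, both $\nu(C')$ and $\nu(\mathbb R^N)$ are within constant factors of $e^{b(\lambda-H_*)}$. Also $a_{C'}\le\nu(C')^{-1}\int h\,d\nu$. Hence

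$$a_{C'}^2\,\nu(\mathbb R^N)\le Ke^{-b(\lambda-H_*)}(1+\delta^7S).$$

Apply Lemma 6 with $q=d$ to each chamber $C$ and a suitable optimal $C'$, and sum over $C$. Insert the result in (10) and absorb the term $K\delta^7U$. For every level $\lambda\ge H_*$ we obtain

$$U\le Ke^{db}D+Ke^{-b(\lambda-H_*)}+K\delta A. \tag{11}$$

We shall also use an elementary fact, which follows by variation of constants. If $u'\le-r(u-g)+\psi$, where $r,\psi\ge0$, $\int^\infty r=\infty$ and $\int^\infty\psi<\infty$, then $\limsup u\le\limsup g$.

*Proof of part (b).* First suppose that the level is held at some $\lambda>H_*$ from a time at which $U$ is finite for $R=\infty$. By (7), $U$ stays bounded. By (6) and (11),

$$U'\le-K^{-1}e^{-db}\big(U-o(1)\big)+O(\delta).$$

The error terms and the initial value are bounded independently of $R$, and $\int^\infty e^{-db}ds=\infty$. Hence $U\to0$ uniformly in $R$, and so also for $R=\infty$.

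Now take $R=\infty$ and fix $\varepsilon>0$. Choose $p_0$ within $\varepsilon$ in $L^1$ of the true density of $Z_{s_0}$. Start at level $\lambda_0$ and lower the level one step at a time, as follows.

While the level is $\lambda_{j-1}$, wait until a time $s_j$ at which $U+A\delta$ is very small. The first paragraph shows that such a time exists. Then switch to $\lambda_j$. The switch leaves $p$ unchanged and multiplies $U$ by $e^{\Delta_jb(s_j)}$. This factor cancels the one in Lemma 5. So the mass killed at level $\lambda_j$, however long that level is kept, is at most

$$K\big(U(s_j-)+A\delta(s_j)\big)^{1/2}.$$

Choose $s_j$ so that this is below $\varepsilon/k$.

After $k$ switches the level is $H_*$, and we keep it there. Then $U$ is bounded, $\int p\,dz\ge1-\varepsilon$, and $p$ stays within $2\varepsilon$ in $L^1$ of the true density. Since $b\to\infty$, (3) shows that $w\to1_\Omega$ in $L^1(\gamma)$. By (8), $\int_{\Omega^c}p\,dz\to0$.

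As $\varepsilon$ is arbitrary, $\mathbb P(X_t\in\Omega)\to1$. Part (a) finishes the proof. ∎

*Proof of part (d).* Since $\hat d\ge d$, we may use the same construction. Consider its last stage, at level $H_*$. Then $\nu(\mathbb R^N)$ and $\int w\,d\gamma$ both tend to $\omega=\gamma(\Omega)$.

For finite $R$, apply Lemma 6 with $q=\hat d$ and the same optimal $C'$ for every $C$. This gives

$$\int h^2d\nu\le\frac{(\int h\,d\nu)^2}{\nu(\mathbb R^N)}+Ke^{\hat db}D .$$

By (10) and the boundedness of $U$, we get $U\le1/\omega+o(1)+Ke^{\hat db}D$, uniformly in $R$. As before, (6) now implies $\limsup U\le1/\omega$ for $R=\infty$. Consequently

$$\int\Big(h-\frac1\omega\Big)^2w\,d\gamma=U-\frac2\omega\int p\,dz+\frac1{\omega^2}\int w\,d\gamma\le\frac{2\varepsilon}\omega+o(1).$$

By Cauchy–Schwarz, the true density of $Z_s$ is within $2\varepsilon+\sqrt{2\varepsilon}+o(1)$ of $1_\Omega\gamma/\omega$ in $L^1$. Let $\varepsilon\to0$. ∎

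## 5 Trapping at infinity

*Proof of part (c).* The hypothesis implies that $d_0>0$ and $b\to\infty$. Choose a chamber $C_0$ such that every weak path from $C_0$ to an optimal chamber reaches the height $H(C_0)+d_0$.

Among the chambers with $H<H(C_0)+d_0$, consider those reachable from $C_0$ by a weak path that stays below this height. Let $F$ be the union of their closures. Let $F'$ be the union of the closures of the others, so that $\Omega\subset F'$. By the definition of weak adjacency, $F\cap F'$ lies in a finite union of subspaces of codimension at least three. Off this intersection, put

$$\varphi(z)=\frac{\operatorname{dist}(z,F')}{\operatorname{dist}(z,F)+\operatorname{dist}(z,F')} .$$

For intersecting polyhedra $P,Q$, Hoffman's bound [Ho52] says that $\operatorname{dist}(z,P\cap Q)$ is at most a constant times $\operatorname{dist}(z,P)+\operatorname{dist}(z,Q)$. Therefore

$$|\nabla\varphi|\le\frac1{\operatorname{dist}(z,F)+\operatorname{dist}(z,F')}\le\frac K{\operatorname{dist}(z,F\cap F')} .$$

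Because the codimension is at least three, $\nabla\varphi\in L^{5/2}(\gamma)$ and $\varphi\in H^1_{\rm loc}$. Moreover, $\nabla\varphi=0$ almost everywhere on $\{H<H(C_0)+d_0\}$.

Use the constant level $\lambda_j=H(C_0)$. By (3) and Hölder's inequality,

$$\int|\nabla\varphi|^2w\,d\gamma\le Ke^{-d_0b}+K\delta^{-2}\|\eta\|_{L^5(\gamma)}\le Ke^{-d_0b}+K\delta^2\le Ke^{-d_0b}. \tag{12}$$

Fix $p_0$ supported in $C_0$. Let $K'$ denote constants that may depend on $p_0$, but not on $s_0$ or $R$. On $C_0$ we have $|1/w-1|\le K\delta^{-2}\eta$, so (3) gives $U(s_0)\le K'$. By (7), $\int_{s_0}^\infty D\le K'$.

Test (4) against $\varphi_R=\varphi\cdot\min\big(1,(R-|z|)_+\big)$:

$$\frac d{ds}\int\varphi_R\,p\,dz=-\int\nabla\varphi_R\cdot\nabla h\;w\,d\gamma-\int\varphi_RVp\,dz .$$

Integrate over $[s_0,s]$. Bound the first term by Cauchy–Schwarz, using (12) and $|\nabla\varphi_R|^2\le2|\nabla\varphi|^2+2\cdot1_{|z|>R-1}$. Bound the second by Lemma 5. Letting $R\to\infty$ with $s$ fixed, we find

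$$\int\varphi\,p(s)\,dz\ge1-K'\Big(\int_{s_0}^\infty e^{-d_0b}\Big)^{1/2}-K'e^{-\Delta_jb(s_0)/2}.$$

For large $s_0$ the right side exceeds $1/2$. Now $0\le\varphi\le1$ and $\varphi=0$ on $\Omega$. So the process started from $p_0$ is outside $\Omega$ with probability at least $1/2$ at each time $s\ge s_0$.

By nondegeneracy, the true density of $Z_{s_0}$ is bounded below by a positive constant on compact sets. It therefore dominates a positive multiple of $p_0$, and (c) follows. ∎

## 6 Three examples

In this section $\theta=\tanh$ and $L(v)=(1-\theta(v))^2$.

**One weight.** The example of [So88] is $E(x)=L(x)+L(-ax)$ with $a$ large. It has a finite global minimum and a spurious local minimum at $+\infty$. Here $H\equiv4$. By part (a), every slow schedule drives the error to $4$, which is twice the error of the untrained neuron $x=0$. By part (d), if $\beta\to\infty$, the weight is near the spurious minimum with probability tending to $1/2$.

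**A problem that can be fitted exactly.** The following is a variant of the five-point XOR problem of Gori and Tesi [GT92]. Take two inputs, two hidden neurons and one output neuron, all neurons with biases. List each corner $u=(\pm1,\pm1)$ twice, with target $u_1u_2$. List the origin once, with target $+1$.

Consider a threshold net that fits the corners, and let $g$ be the function on $\{\pm1\}^2$ computed by its output neuron. Since XOR is not linearly separable, $g$ takes one of its two values at exactly one vertex. The inputs with that label form a convex set containing two opposite corners, and hence the origin. Both labels can occur in this way, by using a strip around either diagonal. So there are two types of such nets, with $H=0$ and $H=4$.

No weak path of nets that fit the corners joins the two types. Indeed, the hyperplanes separating two weakly adjacent chambers have normals spanning at most a plane. So in one step either $g$ changes at no more than one vertex, or it changes at two vertices while the hidden outputs stay fixed. The first case cannot change the type. In the second case a corner becomes misclassified, because the hidden layer sends the corners to at least three vertices (otherwise a single hidden neuron would compute XOR or its negation).

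A misclassified corner costs $8$, so $4\le d_0\le d\le36$. Thus $\beta=c\log\log t$ drives the error to zero if $0<c\le1/36$. It fails to do so if $c>1/4$, and so does every slow schedule $c\log t$.

**No logarithmic schedule works.** Take one neuron with three inputs and no bias, and let all targets be $+1$. List the input $(1,0,0)$ once. List each of $(0,1,0)$, $(0,0,1)$ and $(-8,-8,-8)$ eight times. With $x_4=-8(x_1+x_2+x_3)$,

$$E=L(x_1)+8L(x_2)+8L(x_3)+8L(x_4).$$

Each chamber has at least one negative $x_i$. So $H_*=4$, attained where only $x_1$ is negative.

In fact $\inf E=4$. To see this, let $v=\min(x_2,x_3,x_4)$. If $v\le0$, then $E\ge8$. If $v>0$, then $x_1\le-2v$, so $L(x_1)\ge4-8e^{-4v}$, while $8L(v)\ge8e^{-4v}$.

Along a generic segment from any chamber to the optimal one, only $x_1$ can become negative. Thus $d\le4$. The positive orthant has $H=32$, and its closure meets the plane $x_4=0$ only at the origin. All its weak neighbors therefore have $H\ge36$. Hence $d_0=d=4$.

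By the theorem, $\beta=c\log\log t$ with $c>0$ gives $E(X_t)\to\inf E$ in probability exactly when $c\le1/4$. The next result shows that leaving the class of slow schedules by cooling faster does not help.

**Proposition.** In this example, let $\beta$ be any schedule with $\liminf\beta(t)/\log t>0$. Then, with positive probability, $E(X_t)\ge8$ for all large $t$.

*Proof.* Choose $c\in(0,1/6)$ with $\beta\ge2c\log t$ for large $t$. Constants may now depend on $c$, and $j$ ranges over $1,2,3$. Let $\mu=\max_jx_j$ and

$$G=\{x:\ \mu\ge2,\ \min_jx_j\ge-\mu/4\}.$$

On $G$ we have $x_4\le-4\mu$, and so $E\ge8$. The bounds $2e^{-4|v|}\le-L'(v)\le16e^{-2|v|}$ give, on $G$,

$$-\partial_jE\ge|L'(x_j)|-1024e^{-8\mu}\ge\tfrac12|L'(x_j)| .$$

Thus, in $G$ and for large $t$, the drift of the $j$-th weight is at least $c\log t\,|L'(x_j)|$.

Start at a large time $t_0$ with all three weights at least $\sqrt{t_0}$. The actual process is in this region at time $t_0$ with positive probability. Let $\tau$ be the exit time from the interior of $G$. It suffices to show that $\mathbb P(\tau=\infty)\ge1/2$.

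Let $\psi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put

$$\Phi(t,z)=\int_z^\infty t^{c(L(v)-4)}\,\psi(v/\sqrt t)\,dv .$$

We have $\Phi_z\le0$. Since $L\le4$ everywhere and $L\le1$ on $[0,\infty)$, differentiation gives

$$\Phi_t+\Phi_{zz}+c\log t\,|L'(z)|\,\Phi_z\le Kt^{-1/2-3c}.$$

For $z\ge0$ we have $\Phi\le t^{1/2-3c}$. For $z<0$ we have $\Phi\ge|z|-K\log t$, because $4-L$ is integrable on $(-\infty,0]$.

Itô's formula and the maximal inequality for nonnegative supermartingales now give

$$\mathbb P\Big(\sup_{t_0\le t\le T\wedge\tau}\Phi(t,X_{t,j})\ge T^{1/2-2c}\Big)\le KT^{-c}.$$

Sum this over $T=2^it_0$, $i\ge1$. There is $K_1\ge1$, independent of $t_0$, such that with probability at least $1-Kt_0^{-c}$,

$$X_{t,j}\ge-K_1t^{1/2-2c}\quad\text{for all }j\text{ and all }t\in[t_0,\tau].$$

The drifts are nonnegative up to time $\tau$. On this event, therefore, $X_{t,j}\ge\rho_j(t)-K_1t^{1/2-2c}$ for $t\le\tau$, where

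$$\rho_j(t)=\max\Big\{\sqrt{t_0}+\sqrt2\,(B_{t,j}-B_{t_0,j}),\ \max_{t_0\le t'\le t}\sqrt2\,(B_{t,j}-B_{t',j})\Big\}.$$

The $\rho_j$ are independent reflected Brownian motions, so $|\rho|/\sqrt2$ is distributed as the modulus of a three-dimensional Brownian motion. Almost surely that modulus never vanishes, and its ratio to $t^{1/2-2c}$ tends to infinity [DE51]. By scaling, $\inf_{t\ge t_0}|\rho(t)|/t^{1/2-2c}$ has the law of $t_0^{2c}$ times a fixed positive random variable.

For large $t_0$, then, with probability at least $1/2$ we have both

$$\min_jX_{t,j}\ge-K_1t^{1/2-2c}\quad\text{and}\quad\max_jX_{t,j}\ge5K_1t^{1/2-2c}$$

throughout $[t_0,\tau]$. These inequalities place $X_t$ in the interior of $G$, which forces $\tau=\infty$. ∎

## 7 Conclusions

Slow annealing of a sigmoidal net optimizes the error of the associated threshold net, and so solves the least squares problem only when the two optima coincide. For every architecture, a sufficiently small multiple of $\log\log t$ reaches the threshold optimum. When $d_0>0$, no slow schedule of larger order does. For the nets of Lemma 2 the criterion is exact.

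The following questions remain open.

- What is the exact criterion when $d_0<d$? Two low chambers may then touch in codimension two, like the squares of a checkerboard. We expect the answer to depend on $E$ near such faces, and not on $H$ alone.
- What happens in general for schedules faster than $c_0\log t$? The theorem does not cover them. The Proposition shows only that all schedules of at least logarithmic growth can fail on one problem.
- Does the same criterion hold for noisy backpropagation in discrete time?

## 8 References

[AHW96] Auer, P., M. Herbster, and M.K. Warmuth, "Exponentially many local minima for single neurons," *Advances in Neural Information Processing Systems* **8**, 1996.

[AKB19] Aghion, E., D.A. Kessler, and E. Barkai, "From non-normalizable Boltzmann-Gibbs statistics to infinite-ergodic theory," *Phys. Rev. Lett.* **122** (2019): 010601.

[Ar68] Aronson, D.G., "Non-negative solutions of linear parabolic equations," *Ann. Scuola Norm. Sup. Pisa* **22** (1968): 607-694.

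[BL76] Brascamp, H.J., and E.H. Lieb, "On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.* **22** (1976): 366-389.

[CHS87] Chiang, T.-S., C.-R. Hwang, and S.-J. Sheu, "Diffusion for global optimization in $\mathbb R^n$," *SIAM J. Control Optim.* **25** (1987): 737-753.

[DE51] Dvoretzky, A., and P. Erdős, "Some problems on random walk in space," *Proc. Second Berkeley Symposium*, 1951, pp. 353-367.

[FMT21] Fournier, N., P. Monmarché, and C. Tardif, "Simulated annealing in $\mathbf R^d$ with slowly growing potentials," *Stochastic Process. Appl.* **131** (2021); arXiv:1909.01570.

[FSW25] Fornasier, M., L. Sun, and R. Ward, "Large-time analysis of the Langevin dynamics for energies fulfilling Polyak-Łojasiewicz conditions," preprint, 2025.

[FT21] Fournier, N., and C. Tardif, "On the simulated annealing in $\mathbf R^d$," *J. Funct. Anal.* **281** (2021); arXiv:2003.06360, whose numbering we use.

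[GT92] Gori, M., and A. Tesi, "On the problem of local minima in backpropagation," *IEEE Trans. Pattern Anal. Mach. Intell.* **14** (1992): 76-86.

[Ha88] Hajek, B., "Cooling schedules for optimal annealing," *Math. Oper. Res.* **13** (1988): 311-329.

[HKS89] Holley, R., S. Kusuoka, and D. Stroock, "Asymptotics of the spectral gap with applications to the theory of simulated annealing," *J. Funct. Anal.* **83** (1989): 333-347.

[Ho52] Hoffman, A.J., "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards* **49** (1952): 263-265.

[HS88] Holley, R., and D. Stroock, "Simulated annealing via Sobolev inequalities," *Comm. Math. Phys.* **115** (1988): 553-569.

[KGV83] Kirkpatrick, S., C.D. Gelatt, and M.P. Vecchi, "Optimization by simulated annealing," *Science* **220** (1983): 671-680.

[SH+18] Soudry, D., E. Hoffer, M.S. Nacson, S. Gunasekar, and N. Srebro, "The implicit bias of gradient descent on separable data," *J. Mach. Learn. Res.* **19** (2018).

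[So88] Sontag, E.D., "Some remarks on the backpropagation algorithm for neural net learning," Report SYCON-88-02, Rutgers Center for Systems and Control, 1988.

[WZ26] Wang, Y., and L. Zhu, "Global convergence of third-order Langevin dynamics for non-convex optimization via simulated annealing," arXiv:2609.28611.

[Zi08] Zitt, P.-A., "Annealing diffusions in a potential function with a slow growth," *Stochastic Process. Appl.* **118** (2008): 76-119.
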